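\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,mathtools}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fW}{\mathfrak{W}}
\newcommand{\Bsep}{B_{\mathrm{sep}}}

\begin{document}

\title{Description Length of Uncertainty Sets for the Compound Broadcast Channel with Confidential Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity region of the compound \emph{broadcast channel with confidential messages} (BCC) is known to be continuous in the Hausdorff distance between uncertainty sets. We ask whether much coarser knowledge of these sets would suffice. The sets are finite but of any size, and both receivers have the same output alphabet $\cY$. Fix the alphabets and let $k=|\cX|(|\cY|-1)-1$. If the sets of the two receivers are described separately, then $\Theta(\delta^{-k})$ bits are necessary and sufficient to lose at most $\delta$ of the capacity region. Even a joint description, prepared with exact knowledge of both sets, needs $\Omega(\delta^{-k/2})$ bits, whereas $O(\log(1/\delta))$ bits suffice for the common message alone. The joint bound follows from a coding theorem. On a suitable $k$-dimensional family of channels, any two uncertainty sets that stay $\epsilon$ apart admit a confidential rate of order $\epsilon^2$, however their states are interleaved.
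\end{abstract}

\section{Introduction}

Wyner showed that channel noise can hide a message from an eavesdropper \cite{wyner}. Csisz\'ar and K\"orner added a message that both receivers have to decode, which gives the \emph{broadcast channel with confidential messages} (BCC) \cite{ck}.

These results assume that the channel is known. With imperfect channel state information (CSI), one code has to work for every member of an uncertainty set. This \emph{compound} model was studied for the wiretap channel in \cite{liang,bbs}. Schaefer and Boche found a multi-letter formula for the strong secrecy capacity region of the compound BCC \cite{sb}.

The uncertainty set is itself known only approximately, for instance because it is reported to a base station over an uplink. Grigorescu, Boche, Schaefer and Poor proved that the capacity region moves by $O(\epsilon\log(1/\epsilon))$ when the sets of the two receivers move by $\epsilon$ in Hausdorff distance \cite{gbsp}. This extended a result for the wiretap channel \cite{bsp}. The entropy inequality behind these bounds has since been made tight \cite{as}, which improves their constants.

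In this work we ask whether the \emph{hypothesis} of the continuity theorem can be weakened. Knowing a set up to Hausdorff distance $\epsilon$ takes one bit for each cell of an $\epsilon$-grid on the space of channels. Let both receivers have output alphabet $\cY$, and let $k+1=|\cX|(|\cY|-1)$ be the dimension of this space. Then \cite{gbsp} guarantees a loss of at most $\delta$ with $O((\delta^{-1}\log\delta^{-1})^{k+1})$ bits. One might expect that far fewer are needed. A code for an ordinary compound channel depends on the set only through an input distribution and a rate, which take $O(\log(1/\delta))$ bits. Universal codes of this kind also exist for the BCC \cite{hm}. Secrecy codes for very general uncertainty sets are constructed in \cite{bjs,ll}, but there the set is given in full. We know of no earlier lower bound on the length of its description.

Our main contribution is to show that no short description exists. For fixed alphabets and finite uncertainty sets of unrestricted size, we prove the following.
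\begin{itemize}
\item Almost every channel lies on a $k$-dimensional family $\Sigma$ on which the continuity bound can be reversed. For subsets of $\Sigma$, every change of size $\epsilon$ in one receiver's set changes the region by $\Omega(\epsilon)$ for some channel to the other receiver (Theorem~\ref{thm:reverse}).
\item Any two subsets of $\Sigma$ that stay $\epsilon$ apart admit a confidential rate $\Omega(\epsilon^2)$. The exponent does not depend on the alphabets, and the constant does not depend on the number of states (Theorem~\ref{thm:inter}).
\item Separate descriptions of the two sets with loss $\delta$ have optimal length $\Theta(\delta^{-k})$. Joint descriptions need $\Omega(\delta^{-k/2})$ bits (Theorem~\ref{thm:main}). We do not determine the exact joint exponent, which lies between $k/2$ and $k$.
\end{itemize}
The second result uses amortized \emph{conditional disclosure of secrets}, a cryptographic tool developed in \cite{gikm,aarv,aa}. Zou et al.\ used compound wiretap codes to share secrets \cite{zlls}, and we use this connection in the opposite direction. Time sharing with coding across the slots has been applied to compound wiretap channels before; see \cite{khisti}.

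Section~\ref{sec:model} recalls the model and the capacity formula. Section~\ref{sec:main} defines descriptions and proves the three theorems. Section~\ref{sec:disc} discusses the results and gives an explicit example with binary outputs.\footnote{\emph{Notation}: $\log$ has base $2$ and $H_2$ is the binary entropy; $I(P,W)$ is the mutual information of the channel $W$ with input distribution $P$; $Y_W^n$ is the output of $n$ uses of $W$ with input $X^n$; $z^+=\max\{z,0\}$. Constants in $O$, $\Omega$ and $\Theta$ may depend on the alphabets and on $\Sigma$, but never on the uncertainty sets.}

\section{The Compound BCC and Its Capacity Region}
\label{sec:model}

The input alphabet $\cX$ is finite with $|\cX|\geq2$. Both receivers have the output alphabet $\cY=\{1,\dots,b\}$ with $b\geq2$. The channels from $\cX$ to $\cY$ form a polytope of dimension $k+1$, where
\[
k\coloneqq|\cX|(|\cY|-1)-1\geq1 .
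\]
We view a channel as a matrix with one row for each input. Reliability and secrecy involve only the marginal channels to the two receivers, so we keep only these.

\begin{defn}
A \emph{compound BCC} is a pair $\fW=(\cW,\cV)$ of non-empty finite sets of channels. The channel to receiver 1 lies in $\cW$ and the channel to receiver 2 lies in $\cV$. Both are memoryless and fixed during transmission. Unions of compound BCCs are taken componentwise.
\end{defn}

\subsection{Codes}

A code of length $n$ has a stochastic encoder that maps independent uniform messages $(M_0,M_1)$ to $X^n$. Receiver 1 decodes $(M_0,M_1)$ and receiver 2 decodes $M_0$. The encoder and the decoders do not depend on the actual channels.

\begin{defn}
A rate pair is \emph{achievable} if it is approached by codes of all large lengths whose average error probabilities tend to zero for all $W\in\cW$ and $V\in\cV$, and for which $\max_{V\in\cV}I(M_1;Y_V^n)\to0$. The closure of the set of achievable pairs $(R_0,R_1)$ is the \emph{capacity region} $\cC(\fW)$. The largest $R_1$ in this region is denoted by $C_1(\fW)=C_1(\cW,\cV)$.
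\end{defn}

In auxiliary steps we allow empty sets in $C_1$, which make the corresponding requirement void. Thus $C_1(\emptyset,\cV)=\infty$, since the encoder can send a fixed word. An empty $\cV$ has the same effect as a channel with constant output.

\subsection{Known Capacity Results}

For finite-valued random variables forming a Markov chain $U_0-U_1-X^n$, put
\begin{equation}\label{eq:phi}
\Phi_0(W)=\tfrac1nI(U_0;Y_W^n),\qquad \Phi_1(W)=\tfrac1nI(U_1;Y_W^n|U_0).
\end{equation}

\begin{thm}[\cite{sb}; see also {\cite[Thm.~1]{gbsp}}]\label{thm:sb}
The region $\cC(\cW,\cV)$ is the closed convex hull of the union, over all $n$ and all $U_0-U_1-X^n$, of the rectangles
\begin{equation}\label{eq:rect}
0\leq R_0\leq\min_{\cW\cup\cV}\Phi_0,\qquad
0\leq R_1\leq\Big(\min_{\cW}\Phi_1-\max_{\cV}\Phi_1\Big)^+ .
\end{equation}
\end{thm}

The positive part, which is omitted in \cite{gbsp}, adds only points that are already obtained with $U_1=U_0$. The theorem shows in particular that
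\begin{equation}\label{eq:zero}
\cW\cap\cV\neq\emptyset\quad\Longrightarrow\quad C_1(\cW,\cV)=0 .
\end{equation}

\section{Description Length of the Uncertainty Set}
\label{sec:main}

We begin by defining descriptions and their loss. We then construct the codes on which the lower bounds rest, and finally we bound the description length from both sides.

\subsection{Distances and Descriptions}

We use the distances of \cite{gbsp}. For channels, let $d(W,\widetilde W)=\max_x\sum_y|W(y|x)-\widetilde W(y|x)|$. Let $d_H$ be the Hausdorff distance that $d$ induces on sets of channels, and let
\[
D(\fW_1,\fW_2)=\max\{d_H(\cW_1,\cW_2),\,d_H(\cV_1,\cV_2)\}.
\]
For rate regions, $D_R$ is the Hausdorff distance induced by the $\ell_1$ norm. Note that $|C_1(\fW_1)-C_1(\fW_2)|\leq D_R(\cC(\fW_1),\cC(\fW_2))$. For $0<\epsilon\leq1/2$, the continuity theorem \cite[Thm.~2]{gbsp} gives
\begin{equation}\label{eq:gbsp}
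D(\fW_1,\fW_2)\leq\epsilon\quad\Longrightarrow\quad
D_R(\cC(\fW_1),\cC(\fW_2))\leq12H_2(\epsilon)+12\epsilon\log|\cY| .
\end{equation}

A sender that is told only a label of $\fW$ must use a code that works for all compound BCCs with this label. This leads to the following definition.

\begin{defn}\label{def:desc}
A \emph{description} is a map $q$ from the compound BCCs on the given alphabets to a finite set of labels. Its \emph{length} is the logarithm of the number of labels. It has \emph{loss at most $\delta$} if
\[
D_R\big(\cC(\fW_1),\,\cC(\fW_1\cup\dots\cup\fW_r)\big)\leq\delta
\]
whenever $r\geq1$ and $q(\fW_1)=\dots=q(\fW_r)$. It is \emph{separate} if it has the form $q(\cW,\cV)=(q_1(\cW),q_2(\cV))$. The least length of a description with loss at most $\delta$ is $B(\delta)$. The least length of a separate one is $\Bsep(\delta)$.
\end{defn}

A separate description arises when each link reports its own uncertainty set. A general, or \emph{joint}, description may come from someone who knows both sets, computes optimal codes, and passes on only what the sender needs.

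\begin{rem}
If the number of states is bounded, \eqref{eq:gbsp} shows that $O(\log(1/\delta))$ bits suffice, since one can list the rounded states. The same order suffices for any number of states if only the largest common rate $\max_P\min_{W\in\cW\cup\cV}I(P,W)$ matters. The label then consists of a rounded maximizer and the rounded maximum.
\end{rem}

\subsection{Reversal of the Continuity Bound}

Call a channel \emph{regular} if its entries are positive and no two of its columns are proportional. A positive channel with one uniform row and one row of distinct entries is regular. The other channels therefore lie in a proper algebraic subset, and almost every channel is regular. Near a regular channel, mutual informations can serve as coordinates.

\begin{lem}\label{lem:chart}
Let $W_*$ be regular. There are input distributions $P_0,\dots,P_k$ such that $W\mapsto(I(P_0,W),\dots,I(P_k,W))$ is a diffeomorphism from a neighborhood of $W_*$ onto an open subset of $\mathbb R^{k+1}$.
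\end{lem}

\begin{IEEEproof}
The tangent space consists of the matrices $\Delta$ with zero row sums. By the inverse function theorem, it suffices to show that the differentials of the functions $I(P,\cdot)$ at $W_*$ span its dual. Suppose that all of them vanish on $\Delta$. For $p\in\mathbb R^{\cX}$, put
\[
\mu_y(p)=\sum_xp_xW_*(y|x),\qquad\lambda_y(p)=\sum_xp_x\Delta(y|x).
\]
The assumption says that, for all probability vectors $p$,
\begin{equation}\label{eq:lin}
\sum_y\lambda_y(p)\ln\mu_y(p)=\sum_{x,y}p_x\Delta(y|x)\ln W_*(y|x).
\end{equation}
Since $\sum_y\lambda_y=0$, both sides are homogeneous of degree one. Hence \eqref{eq:lin} holds for all positive $p$.

Let $\mathbf 1$ be the all-one vector and put $z_y=-\mu_y(p)/\mu_y(\mathbf 1)$. No two columns are proportional, so the numbers $z_y$ are distinct for $p$ in a dense open subset of the positive orthant. Fix such a $p$. We have $\mu_y(p+z\mathbf 1)=\mu_y(\mathbf 1)(z-z_y)$. Evaluating \eqref{eq:lin} at $p+z\mathbf 1$ and differentiating twice in $z>0$ gives
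\[
\sum_y\Big(\frac{\lambda_y(\mathbf 1)}{z-z_y}-\frac{\lambda_y(p+z_y\mathbf 1)}{(z-z_y)^2}\Big)=0 .
\]
By uniqueness of partial fractions all numerators vanish, so $\lambda_y(p)=0$ for every $y$. This holds for an open set of $p$, and therefore $\Delta=0$.
\end{IEEEproof}

Fix a regular $W_*$. If $\gamma>0$ is small enough, Lemma~\ref{lem:chart} defines channels $W_\theta$ close to $W_*$, for $\theta\in[-1,2]^k$, by
\begin{align*}
I(P_j,W_\theta)&=I(P_j,W_*)+k\gamma\theta_j\qquad(1\leq j\leq k),\\
I(P_0,W_\theta)&=I(P_0,W_*)-k\gamma(\theta_1+\dots+\theta_k).
\end{align*}
We set
\[
\Sigma\coloneqq\{W_\theta\colon\theta\in[0,1]^k\}.
\]
The chart and its inverse are smooth, so there is a constant $L$ with
\begin{equation}\label{eq:bilip}
L^{-1}\|\theta-\theta'\|_\infty\leq d(W_\theta,W_{\theta'})\leq L\|\theta-\theta'\|_\infty .
\end{equation}
On $\Sigma$, a gap in any coordinate and in \emph{either} direction can be turned into secrecy.

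\begin{lem}\label{lem:thr}
Let $\cW,\cV\subset\Sigma$ be finite and possibly empty. Let $0<w\leq1$, $1\leq j\leq k$ and $\tau\in\{+1,-1\}$. If $\tau(\theta_j-\theta'_j)\geq w$ for all $W_\theta\in\cW$ and $W_{\theta'}\in\cV$, then $C_1(\cW,\cV)\geq\gamma w$.
\end{lem}

\begin{IEEEproof}
Apply Theorem~\ref{thm:sb} with $U_0$ constant and $U_1=X^n$. For $\tau=+1$, take $n=1$ and the input distribution $P_j$. Then $\Phi_1(W_\theta)=\mathrm{const}+k\gamma\theta_j$. For $\tau=-1$, take $n=k$ and independent inputs with the distributions $P_i$, $i\in\{0,\dots,k\}\setminus\{j\}$. Then $\Phi_1(W_\theta)=\mathrm{const}-\gamma\theta_j$. This proves the claim for non-empty sets. In both cases $\Phi_1(W_\theta)\geq0$ on $[-1,2]^k$, so $\Phi_1\geq\gamma$ on $\Sigma$. This covers $\cV=\emptyset$, and the case $\cW=\emptyset$ is trivial.
\end{IEEEproof}

The next lemma combines such codes by sending each share of a secret in its own time slot.

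\begin{lem}\label{lem:comp}
Let $(\cW,\cV)$ be a compound BCC and $R>0$. Let $S$ be uniform on $\{0,1\}^{\ell_0}$, and let $(A_\alpha)_{\alpha\in\cI}$ be finitely many random $\ell$-bit strings, jointly distributed with $S$. Suppose that there are sets $\cW_\alpha\subset\cW$ and $\cV_\alpha\subset\cV$ such that
\begin{enumerate}
\item $C_1(\cW_\alpha,\cV_\alpha)\geq R$ for every $\alpha\in\cI$;
\item for every $W\in\cW$, the shares $(A_\alpha\colon W\in\cW_\alpha)$ determine $S$;
\item for every $V\in\cV$, the shares $(A_\alpha\colon V\notin\cV_\alpha)$ are jointly independent of $S$.
\end{enumerate}
Then $C_1(\cW,\cV)\geq R\ell_0/(\ell|\cI|)$.
\end{lem}

\begin{IEEEproof}
Fix $0<R'<R$. For each $\alpha$ and all large $n$, take a code of length $n$ for $(\cW_\alpha,\cV_\alpha)$ with at least $2^{nR'}$ confidential messages and with vanishing error and leakage. To each message $a$ assign the sum of its error probabilities over $\cW_\alpha$ and of the relative entropies of $P_{Y_V^n|M_1=a}$ with respect to $P_{Y_V^n}$ over $V\in\cV_\alpha$. The average of this sum tends to zero. Keep the half of the messages for which it is smallest. Mutual information is at most the average relative entropy with respect to any fixed output distribution. Hence error and leakage now vanish uniformly over \emph{all} distributions on the remaining messages.

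Let the confidential message $M$ consist of $N=\lfloor(nR'-1)/\ell\rfloor$ independent copies of $S$, and generate the shares of each copy independently. In slot $\alpha$, send the string $A_\alpha^N$ with the code for $\alpha$, using fresh encoder randomness. Finally, send each input letter $\lceil\sqrt n\rceil$ times as a pilot. Other block lengths are reached by padding. The rate tends to $R'\ell_0/(\ell|\cI|)$.

Since $\cW$ is finite, receiver 1 identifies $W$ from the pilot with vanishing error. It decodes the slots with $W\in\cW_\alpha$ and recovers $M$ by 2).

Now fix $V\in\cV$. Let $\cO=\{\alpha\colon V\notin\cV_\alpha\}$, and let $Z_\alpha$ be the output of receiver 2 in slot $\alpha$. The pilot outputs are independent of everything else. By data processing and 3),
\[
I(M;Z_{\cI})\leq I(M;A^N_{\cO},Z_{\cO^c})=I(M;Z_{\cO^c}|A^N_{\cO})
\leq I(M,A^N_{\cI};Z_{\cO^c})\leq\sum_{\alpha\notin\cO}I(A_\alpha^N;Z_\alpha).
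\]
The last step holds because, given $(M,A^N_{\cI})$, the $Z_\alpha$ are independent and the law of $Z_\alpha$ depends only on $A_\alpha^N$. The right-hand side tends to zero. Letting $R'\to R$ completes the proof.
\end{IEEEproof}

\begin{thm}\label{thm:reverse}
Let $\cA,\cB\subset\Sigma$ be non-empty and finite. Then there is a channel $W\in\Sigma$ such that both
\[
D_R\big(\cC(\{W\},\cA),\cC(\{W\},\cB)\big)\quad\text{and}\quad
D_R\big(\cC(\cA,\{W\}),\cC(\cB,\{W\})\big)
\]
are at least $\frac{\gamma}{2kL}\,d_H(\cA,\cB)$.
\end{thm}

\begin{IEEEproof}
Let $w=d_H(\cA,\cB)/L$, which we may assume to be positive. After exchanging the sets if necessary, there is a $W=W_\theta\in\cB$ at distance $d_H(\cA,\cB)$ from $\cA$. By \eqref{eq:zero}, $C_1(\{W\},\cB)=C_1(\cB,\{W\})=0$. By \eqref{eq:bilip}, we have $w\leq1$, and $\cA$ is covered by the $2k$ sets
\[
\cA_{j,\tau}=\{W_{\theta'}\in\cA\colon\tau(\theta_j-\theta_j')\geq w\}.
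\]
Lemma~\ref{lem:thr} shows that $C_1(\{W\},\cA_{j,\tau})$ and $C_1(\cA_{j,\tau},\{W\})$ are both at least $\gamma w$.

Apply Lemma~\ref{lem:comp} to a single bit $S$, with shares indexed by $(j,\tau)$. For $(\{W\},\cA)$, let the shares be uniform bits subject to having sum $S$ modulo $2$. For $(\cA,\{W\})$, let every share equal $S$. We obtain
\begin{equation}\label{eq:single}
\min\{C_1(\{W\},\cA),\,C_1(\cA,\{W\})\}\geq\frac{\gamma w}{2k},
\end{equation}
which proves the claim.
\end{IEEEproof}

\begin{rem}
Suppose that a bound of the form \eqref{eq:gbsp} holds with another distance $d'$ in place of $d_H$ and with some modulus $\omega$. Then $\omega(d'(\cA,\cB))\geq\frac{\gamma}{2kL}d_H(\cA,\cB)$ for all non-empty finite $\cA,\cB\subset\Sigma$. In this sense the Hausdorff distance cannot be weakened on $\Sigma$.
\end{rem}

\subsection{Secrecy for Interleaved Uncertainty Sets}

In Theorem~\ref{thm:reverse}, one receiver has a single state. For joint descriptions we need codes that work when both receivers have many states, mixed in an arbitrary pattern. On a grid of spacing $\epsilon$, we could apply \eqref{eq:single} to each state of receiver 1 in turn. This gives a rate of order $\epsilon^{k+1}$ only. The following result of Applebaum and Arkis, which builds on \cite{aarv}, lets us serve all these states at once.

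\begin{lem}[\cite{aa}]\label{lem:cds}
Let $p\geq1$ and $m\geq2$, and put $\ell=2^{m^p}$. Let $f\colon\{0,\dots,m-1\}^p\to\{0,1\}$ be non-constant, and let $S$ be uniform on $\{0,1\}^{\ell/4}$. Then there are random $\ell$-bit strings $A_{j,u}$, for $1\leq j\leq p$ and $0\leq u<m$, with the following property. For every $t$, the tuple $(A_{1,t_1},\dots,A_{p,t_p})$ determines $S$ if $f(t)=1$, and it is independent of $S$ if $f(t)=0$.
\end{lem}

\begin{IEEEproof}
A short proof of this form of the result is included in the Appendix.
\end{IEEEproof}

The lemma promises nothing to someone who sees two shares with the same index $j$. We therefore use the two directions of Lemma~\ref{lem:thr} to confine each share to a thin slab of $\Sigma$.

\begin{thm}\label{thm:inter}
Let $\cW,\cV\subset\Sigma$ be non-empty and finite, with $d(W,V)\geq\epsilon>0$ for all $W\in\cW$ and $V\in\cV$. Then
\[
C_1(\cW,\cV)\geq c_0\,\epsilon^2,\qquad c_0\coloneqq\frac{\gamma}{48\,k\,3^kL^2}.
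\]
\end{thm}

\begin{IEEEproof}
Put $\eta=\epsilon/L$. By \eqref{eq:bilip}, we have $\eta\leq1$, and the parameters of $\cW$ are at $\ell_\infty$ distance at least $\eta$ from those of $\cV$. Let $w=\eta/2$ and $m=\lfloor1/(3w)\rfloor+2$. Then $m\leq3/\eta$ and $3(m-1)w>1$.

\subsubsection{Shares}
For $r\in\{0,1,2\}^k$, $1\leq j\leq k$ and $0\leq u<m$, let $z_{r,j,u}=(3u+r_j)w$. The boxes
\[
Q_{r,t}=\prod_{j=1}^k\,[z_{r,j,t_j},\,z_{r,j,t_j}+w],\qquad r\in\{0,1,2\}^k,\quad t\in\{0,\dots,m-1\}^k,
\]
cover $[0,1]^k$. Set $f_r(t)=1$ if $Q_{r,t}$ contains the parameter of a member of $\cW$, and set $f_r(t)=0$ otherwise. If some $t_j$ equals $m-1$, the box misses $[0,1]^k$ and $f_r(t)=0$. Discard every $r$ with $f_r\equiv0$. The remaining functions are non-constant.

Apply Lemma~\ref{lem:cds} with $p=k$ to each remaining $f_r$, using the same secret $S$ and otherwise independent randomness. This gives shares $A_{r,j,u}$. Split each of them as
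\[
A_{r,j,u}=A^+_{r,j,u}\oplus A^-_{r,j,u},
\]
where $A^+_{r,j,u}$ is a fresh uniform string. These pieces are the shares to which we apply Lemma~\ref{lem:comp}. There are at most $2km3^k$ of them. Writing $z=z_{r,j,u}$, we assign the sets
\begin{align*}
A^+_{r,j,u}\colon&\quad\cW_\alpha=\{W_\theta\in\cW\colon\theta_j\geq z\},&
\cV_\alpha&=\{W_\theta\in\cV\colon\theta_j\leq z-w\},\\
A^-_{r,j,u}\colon&\quad\cW_\alpha=\{W_\theta\in\cW\colon\theta_j\leq z+w\},&
\cV_\alpha&=\{W_\theta\in\cV\colon\theta_j\geq z+2w\}.
\end{align*}
By Lemma~\ref{lem:thr}, condition 1) holds with $R=\gamma w$.

\subsubsection{Decoding}
Let $W_\theta\in\cW$, and choose a box $Q_{r,t}$ containing $\theta$. Then $f_r(t)=1$. For each $j$, the channel $W_\theta$ lies in $\cW_\alpha$ for both pieces of $A_{r,j,t_j}$. These pieces determine $S$, so condition 2) holds.

\subsubsection{Secrecy}
Let $V=W_{\theta'}\in\cV$, and call a piece \emph{exposed} if $V\notin\cV_\alpha$. Both pieces of $A_{r,j,u}$ are exposed exactly when
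\begin{equation}\label{eq:slab}
z_{r,j,u}-w<\theta'_j<z_{r,j,u}+2w .
\end{equation}
For fixed $r$ and $j$ these intervals are disjoint, so at most one $u$ satisfies \eqref{eq:slab}. Let $t^r_j$ be this $u$, and let $t^r_j=m-1$ if there is none.

We claim that $f_r(t^r)=0$. Otherwise no coordinate of $t^r$ equals $m-1$, so \eqref{eq:slab} holds with $u=t^r_j$ for every $j$. Moreover, some $W_\theta\in\cW$ has $\theta\in Q_{r,t^r}$. Together these give $\|\theta-\theta'\|_\infty<2w=\eta$, a contradiction.

Hence each tuple $(A_{r,j,t^r_j})_{1\leq j\leq k}$ is independent of $S$. The tuples for different $r$ are conditionally independent given $S$, so they are jointly independent of $S$. Every other share has at most one exposed piece, and that piece is uniform given $S$, all unsplit shares, and the pieces of all other shares. The exposed pieces can therefore be generated from the tuples alone. This proves condition 3).

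Lemma~\ref{lem:comp} with $\ell_0/\ell=1/4$ now gives
\[
C_1(\cW,\cV)\geq\frac{\gamma w}{8km3^k}\geq\frac{\gamma\eta^2}{48k3^k}=c_0\,\epsilon^2 .
\]
\end{IEEEproof}

\subsection{Bounds on the Description Length}

To reach the exact order of $\Bsep$, we also have to improve the upper bound that follows from \eqref{eq:gbsp}. In the spirit of \cite{km}, we compare channels by
\[
\rho(W,\widetilde W)=\max_P|I(P,W)-I(P,\widetilde W)| .
\]
The next lemma applies the telescoping argument of \cite{ls,bsp,gbsp} to $\rho$.

\begin{lem}\label{lem:tel}
The functions in \eqref{eq:phi} satisfy $|\Phi_i(W)-\Phi_i(\widetilde W)|\leq2\rho(W,\widetilde W)$ for $i=0,1$.
\end{lem}

\begin{IEEEproof}
It suffices to treat $\Phi_1$, since $\Phi_0$ has the same form with constant conditioning. Let $Y^n$ and $\widetilde Y^n$ be the outputs of $W$ and $\widetilde W$, conditionally independent given $X^n$. Put $T_j=(U_0,Y_1^{j-1},\widetilde Y_{j+1}^n)$. Exchanging one letter at a time and using the chain rule gives
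\[
n\big(\Phi_1(W)-\Phi_1(\widetilde W)\big)=\sum_{j=1}^n\big(I(U_1;Y_j|T_j)-I(U_1;\widetilde Y_j|T_j)\big).
\]
Since $(U_1,T_j)-X_j-Y_j$ is a Markov chain,
\[
I(U_1;Y_j|T_j)=I(X_j;Y_j|T_j)-I(X_j;Y_j|T_j,U_1).
\]
Each term on the right is an average of $I(P,W)$ over conditional distributions $P$ of $X_j$. The same identity holds for $\widetilde W$ with the same averages. So each summand is at most $2\rho(W,\widetilde W)$ in absolute value.
\end{IEEEproof}

For a channel $K$ and $s,t\geq0$, define
\[
K^{s,t}(y|x)=\frac{K(y|x)+s\mathbf 1\{y=1\}+t\mathbf 1\{y=2\}}{1+s+t}.
\]
If $s'\geq s$ and $t'\geq t$, then $K^{s',t'}$ is a degraded version of $K^{s,t}$. It is obtained by overwriting the output with $1$ or $2$ at random. We cover the space of channels by a small number of such ordered sheets.

\begin{lem}\label{lem:net}
There is a constant $c_3$, depending only on the alphabets, with the following property. For every $m\geq1$ there are a set $\mathcal K$ of at most $c_3m^{k-1}$ channels and numbers $0=s_0<\dots<s_{m-1}$ such that every channel $W$ satisfies $\rho(W,K^{s_i,s_j})\leq c_3/m$ for some $K\in\mathcal K$ and some $i,j$.
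\end{lem}

\begin{IEEEproof}
We measure information in nats in this proof. Let $a_y=\min_xW(y|x)$ and $\beta=1-a_1-a_2$. Channels with $\beta>0$ are dense and $\rho$ is continuous, so it suffices to cover these. For them $W=K^{s,t}$, where $s=a_1/\beta$, $t=a_2/\beta$, and $K$ is a channel with a zero in column 1 and a zero in column 2.

Fix $P$. For $v\in[0,\infty)^{\cX}$, put $\bar v=\sum_xP(x)v_x$ and $\phi(v)=\sum_xP(x)v_x\ln v_x-\bar v\ln\bar v$. With $K_y$ denoting column $y$ of $K$, homogeneity of $\phi$ gives
\begin{equation}\label{eq:sheet}
I(P,K^{s,t})=\frac{\phi(K_1+s\mathbf 1)+\phi(K_2+t\mathbf 1)+\sum_{y\geq3}\phi(K_y)}{1+s+t}.
\end{equation}

\subsubsection{Rounding $s$ and $t$}
For $v\in[0,1]^{\cX}$ and $s>0$,
\[
\frac{\partial}{\partial s}\phi(v+s\mathbf 1)=\sum_xP(x)\ln\frac{v_x+s}{\bar v+s}\in[-\ln(1+1/s),\,0],
\]
where the upper bound is Jensen's inequality. So the numerator of \eqref{eq:sheet} lies between $0$ and $I(P,K)\leq\ln|\cX|$, and
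\[
\Big|\frac{\partial}{\partial s}I(P,K^{s,t})\Big|\leq\psi(s)\coloneqq\frac{\ln(1+1/s)}{1+s}+\frac{\ln|\cX|}{(1+s)^2}.
\]
The derivative in $t$ is likewise bounded by $\psi(t)$. The function $\psi$ is integrable on $(0,\infty)$. Choose the $s_i$ so that they cut its integral into $m$ equal parts. Rounding $s$ and $t$ down to these values changes \eqref{eq:sheet} by $O(1/m)$.

\subsubsection{Rounding $K$}
For $v\in[0,1]^{\cX}$ and $s\geq0$ with $P(x)v_x>0$,
\[
\frac{\partial}{\partial v_x}\phi(v+s\mathbf 1)=P(x)\ln\frac{v_x+s}{\bar v+s},\qquad
v_x\leq\frac{v_x+s}{\bar v+s}\leq\frac1{P(x)} .
\]
This derivative is thus at most $1-\ln v_x$ in absolute value, and it is zero if $P(x)=0$. Let $g(u)=\int_0^u(1-\ln z)\,dz$, which maps $[0,1]$ onto $[0,2]$. Changing one entry at a time on the right of \eqref{eq:sheet} gives
\begin{equation}\label{eq:g}
\rho(K^{s,t},\widetilde K^{s,t})\leq\sum_{x,y}\big|g(K(y|x))-g(\widetilde K(y|x))\big| .
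\end{equation}
Select a largest entry in each row of $K$. Round every other entry down to the set $\{g^{-1}(2i/m)\colon0\leq i\leq m\}$, and add the removed mass to the selected entry of its row. Call the result $\widetilde K$. Since $g'\geq1$, each rounded entry loses at most $2/m$. A selected entry is at least $1/b$, and $g'\leq1+\ln b$ on $[1/b,1]$. So the right-hand side of \eqref{eq:g} is $O(1/m)$.

There are $k+1$ rounded entries, and two of them are zero. The positions of these zeros and of the selected entries can be chosen in $O(1)$ ways. Hence only $O(m^{k-1})$ channels $\widetilde K$ occur, and we let $\mathcal K$ consist of them.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Let $|\cX|,|\cY|\geq2$ and $k=|\cX|(|\cY|-1)-1$. There are constants $c_1,c_2,\delta_0>0$, depending only on the alphabets, such that for $0<\delta\leq\delta_0$,
\begin{align}
c_1\,\delta^{-k}&\leq\Bsep(\delta)\leq c_2\,\delta^{-k},\label{eq:sep}\\
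c_1\,\delta^{-k/2}&\leq B(\delta)\leq c_2\,\delta^{-k}.\label{eq:joint}
\end{align}
The lower bound in \eqref{eq:sep} holds for each of the two parts $q_1$ and $q_2$, however long the other part is.
\end{thm}

\begin{IEEEproof}
For the lower bounds, fix one family $\Sigma$. For $m\geq2$, let $\Gamma_m=\{W_\theta\colon\theta\in\{\frac1m,\frac2m,\dots,1\}^k\}$. By \eqref{eq:bilip}, these $m^k$ channels are pairwise at least $1/(Lm)$ apart.

\subsubsection*{Separate descriptions}
Let $m$ be the largest integer with $\gamma/(2kL^2m)>2\delta$, and let $(q_1,q_2)$ have loss at most $\delta$. Two compound BCCs with the same label have regions within $2\delta$ of each other, since both are within $\delta$ of the region of their union. Distinct non-empty subsets of $\Gamma_m$ have Hausdorff distance at least $1/(Lm)$. By Theorem~\ref{thm:reverse}, each of $q_1$ and $q_2$ is therefore injective on these subsets. So each has length at least $m^k-1=\Omega(\delta^{-k})$.

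\subsubsection*{Joint descriptions}
Let $m$ be the largest integer with $c_0/(Lm)^2>\delta$. For each non-empty proper subset $\cA$ of $\Gamma_m$, put
\[
\fW_{\cA}=(\cA,\Gamma_m\setminus\cA).
\]
Theorem~\ref{thm:inter} gives $C_1(\fW_{\cA})>\delta$. If $\cA\neq\cB$, any channel in their symmetric difference lies in both components of $\fW_{\cA}\cup\fW_{\cB}$. Then $C_1(\fW_{\cA}\cup\fW_{\cB})=0$ by \eqref{eq:zero}. A description with loss at most $\delta$ must therefore give distinct labels to all $2^{m^k}-2$ of these compound BCCs. Its length is at least $m^k-1=\Omega(\delta^{-k/2})$.

\subsubsection*{Upper bound}
Since $B\leq\Bsep$, it suffices to construct a separate description. Apply Lemma~\ref{lem:net} with $m=\lceil12c_3/\delta\rceil$. Let the index $(K,i,j)\in\mathcal K\times\{0,\dots,m-1\}^2$ stand for the channel $K^{s_i,s_j}$. For each channel $W$, fix an index $\pi(W)$ within $\rho$-distance $c_3/m$ of it. Order the indices by setting $(K,i,j)\succeq(K,i',j')$ if $i\leq i'$ and $j\leq j'$. Indices with different $K$ are incomparable.

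For a set $\cA$ of channels, let $\cA^\uparrow$ and $\cA^\downarrow$ be the upward and downward closures of $\pi(\cA)$. Define
\[
q_1(\cW)=\cW^\uparrow,\qquad q_2(\cV)=(\cV^\uparrow,\cV^\downarrow).
\]
An upward or downward closed subset of an $m\times m$ grid is determined by a lattice path with $2m$ steps. The length of this description is thus at most $6m|\mathcal K|=O(\delta^{-k})$.

Let $\Phi$ be any of the functions in \eqref{eq:phi}. By data processing, $\Phi$ is monotone in the order $\succeq$. Together with Lemma~\ref{lem:tel}, this gives
\[
\Big|\min_{\cA}\Phi-\min_{\cA^\uparrow}\Phi\Big|\leq\frac{2c_3}m,\qquad
\Big|\max_{\cA}\Phi-\max_{\cA^\downarrow}\Phi\Big|\leq\frac{2c_3}m .
\]
Now let $\fW$ and $\fW'$ have the same label. For each choice of $n$ and $U_0-U_1-X^n$, their bounds in \eqref{eq:rect} differ by at most $4c_3/m$ for $R_0$ and by at most $8c_3/m$ for $R_1$. Every rectangle of $\fW$ therefore lies in the closed $\delta$-neighborhood of $\cC(\fW')$. This neighborhood is closed and convex, so it contains $\cC(\fW)$. By symmetry, $D_R(\cC(\fW),\cC(\fW'))\leq\delta$. Finally, a union of compound BCCs with a common label has that label again. The loss is thus at most $\delta$.
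\end{IEEEproof}

\begin{rem}
The joint lower bound persists if the receivers know the state, if any positive rate is acceptable, and if the code may fail on a fraction $\beta<1/2$ of the channels in $\Gamma_m$. Indeed, take a sequence of encoders of positive confidential rate, and let $\mathcal G\subset\Gamma_m$ be the set of channels on which its leakage vanishes. By Fano's inequality, decoding fails on $\mathcal G$. The sequence can thus serve $\fW_{\cA}$ only if $\Gamma_m\setminus\cA$ differs from $\mathcal G$ in at most $\beta m^k$ places. This leaves at most $2^{H_2(\beta)m^k}$ sets $\cA$. So at least $(1-H_2(\beta))m^k-1$ bits are still needed to select the encoders.
\end{rem}

\section{Discussion}
\label{sec:disc}

The continuity theorem of \cite{gbsp} shows that approximate knowledge of the uncertainty set is enough. Theorem~\ref{thm:main} shows how much of this knowledge can be dropped. For separate descriptions, the saving is one power of $1/\delta$ and the logarithmic factors, and no more. A joint description can at best halve the remaining exponent.

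The following example shows that the effect is not confined to very small losses. Let $\cX=\{*\}\cup(\{1,\dots,p\}\times\{0,1\})$, and let the outputs be binary. For $t\in\{0,1\}^p$, let $W_t$ be the deterministic channel that outputs $2$ on the inputs $(j,t_j)$ and $1$ on all other inputs. The two inputs $*$ and $(j,u)$ form a noiseless bit pipe if $t_j=u$, and they give a constant output otherwise. Split the $2^p$ channels in any way into non-empty sets $\cW$ and $\cV$. Apply Lemma~\ref{lem:cds} with $m=2$ to the indicator of $\cW$, and send the share $A_{j,u}$ through the pipe $(j,u)$. Lemma~\ref{lem:comp} with $R=1$ gives $C_1(\cW,\cV)\geq1/(8p)$. As in the proof of Theorem~\ref{thm:main}, different splittings need different labels when the loss is below this rate. Hence, for odd $|\cX|\geq3$ and binary outputs,
\[
B\Big(\frac1{4|\cX|}\Big)\geq2^{(|\cX|-1)/2}-1 .
\]
A loss that is inversely proportional to the size of the input alphabet already requires exponentially many bits.

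Interaction between the two links does not lead to a logarithmic cost either. Let one party hold $\cW\subset\Gamma_m$ and the other $\cV\subset\Gamma_m$. By \eqref{eq:zero} and Theorem~\ref{thm:inter}, $C_1(\cW,\cV)$ is zero if the sets meet and $\Omega(m^{-2})$ if they do not. The lower bound for set disjointness \cite{ks} then shows that estimating $C_1$ to within $\delta$ takes $\Omega(\delta^{-k/2})$ bits of communication, even with a randomized protocol that may fail with probability $1/3$.

The exact exponent of $B(\delta)$ remains open. If $\epsilon^2$ could be replaced by $\epsilon$ in Theorem~\ref{thm:inter}, our proof would give $B(\delta)=\Theta(\delta^{-k})$. A natural route to a smaller upper bound is a second-order version of Lemma~\ref{lem:tel} that is uniform in $n$. For Gaussian channels, mutual information is jointly concave in the signal-to-noise ratios, but the analogous property fails for discrete channels \cite{kmo}.

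\appendix

The following proof of Lemma~\ref{lem:cds} uses the ideas of \cite{aarv,aa}.

\begin{IEEEproof}
Identify the domain of $f$ with $\mathbb Z_m^p$, whose unit vectors are $e_1,\dots,e_p$. Let $\cH$ be the group of all functions $h\colon\mathbb Z_m^p\to\mathbb F_2$, so that $|\cH|=\ell$. Put $\cH_t=\{h\in\cH\colon h(t)=1\}$. All sums of bits are taken modulo $2$.

We first encode $S$ in a table $\sigma_0\colon\cH\to\mathbb F_2$. Since $f$ is non-constant, $\{0,1,f,1+f\}$ is a subgroup of order four. Assign one bit $s$ of $S$ to each coset. Fix a representative $h$ of the coset, draw fresh uniform bits $\xi$ and $\xi'$, and set
\begin{align*}
\sigma_0(h)&=\xi,&\sigma_0(h+1+f)&=\xi+s,\\
\sigma_0(h+1)&=\xi',&\sigma_0(h+f)&=\xi'+s .
\end{align*}
If $f(t)=1$, then $\cH_t$ contains both arguments in one of the two lines. If $f(t)=0$, it contains exactly one argument from each line. So the restriction of $\sigma_0$ to $\cH_t$ determines $S$ in the first case and is independent of $S$ in the second.

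We next construct shares that reveal exactly this restriction. Draw tables $\sigma_1,\dots,\sigma_p\colon\cH\to\mathbb F_2$ with fresh independent uniform entries, except that $\sigma_p(h)=0$ whenever $h(0)=1$. Define the $\ell$-bit strings
\[
A_{j,u}=\Big(\sigma_{j-1}(h)+\sigma_j\big(h(\cdot+ue_j)\big)\Big)_{h\in\cH}.
\]
Fix $t$. For $h\in\cH$, put $h_0=h$ and $h_j=h(\cdot+t_1e_1+\dots+t_je_j)$. Each map $h\mapsto h_j$ is a bijection of $\cH$. The tuple $(A_{1,t_1},\dots,A_{p,t_p})$ is therefore a rearrangement of the vectors
\[
v_h=\big(\sigma_{j-1}(h_{j-1})+\sigma_j(h_j)\big)_{1\leq j\leq p},\qquad h\in\cH .
\]
Different $h$ use disjoint entries of the tables, so these vectors are independent given $(S,\sigma_0)$. Note that $h_p(0)=h(t)$. If $h\notin\cH_t$, then $v_h$ is conditionally uniform on $\mathbb F_2^p$. If $h\in\cH_t$, then $\sigma_p(h_p)=0$, and $v_h$ is conditionally uniform on the vectors whose entries sum to $\sigma_0(h)$.

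Hence the tuple determines the restriction of $\sigma_0$ to $\cH_t$, and its law given $(S,\sigma_0)$ depends only on this restriction. Both claims of the lemma follow.
\end{IEEEproof}

\end{document}
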